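\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\p}{P}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\BM}{\mathbb{W}}

\begin{document}

\title{Robust Discrimination between Long-Range Dependence and a Change in Mean of Arbitrary Size and Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We determine exactly when the Wilcoxon-type test of Gerstenberger (2021), for a change in mean against long-range dependence, has its nominal null limit. Let $m$ be the distance of the change from the nearer end of a sample of size $n$, and let $\delta$ be its size on the rank scale. The limit holds if and only if $\delta m^{5/2}/n^2\to\infty$. The noise needs only to be ergodic, with a continuous marginal distribution, summable $\alpha$-dependence coefficients and a positive long-run variance on the rank scale. We also find the behaviour of the statistic in all other regimes. For a change of fixed size with $n^{1/2}\ll m\ll n^{4/5}$, the test rejects a true null hypothesis with probability tending to one. We then construct a rank test which keeps its asymptotic level uniformly over all locations and sizes of the change and is consistent against long-range dependence. It is asymptotically equivalent to the test with known change-point as soon as $m\delta^2$ outgrows a power of $\log(n/m)$.
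\end{abstract}

\section{Introduction}

A weakly dependent time series with a changing level can look like a stationary series with long memory. \citet{BGW} obtained the Hurst effect from weakly dependent noise around a trend. \citet{BHKS} proposed a test which separates the two explanations: the sample is cut at an estimated change-point, and a CUSUM statistic is computed on each part. \citet{BP} developed a procedure based on local Whittle estimation, and \citet{BKM} treated functional data. \citet{G21} made the test of \citet{BHKS} robust by using the Wilcoxon statistic of \citet{DFGW} and the location estimator of \citet{G18}.

The main theorem of \citet{G21} gives the null limit for a change at $k^*=[n\theta]$, with $0<\theta<1$ fixed, whose size satisfies $\Delta_n\to0$ and $n\Delta_n^2\to\infty$. It also needs a finite mean, smoothness of the marginal distribution, bounded densities for differences of observations, and a fast decay of dependence. The theorem of \citet{BHKS} likewise assumes $k^*=[n\theta]$ and $n\Delta_n^2\to\infty$. The null hypothesis itself restricts neither the location nor the size of the change.

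In this paper we replace the conditions on the change by a single necessary and sufficient one, under much weaker assumptions on the noise. We show that the asymptotic size of the test over its whole null hypothesis equals one, and we construct a test without this defect.

\subsection*{Wilcoxon-type testing procedures}

The two hypotheses on the observations $X_1,\ldots,X_n$ are

\medskip
\hspace*{15pt}{\boldmath$H_0$}: the sample is stationary short-range dependent noise plus a level which changes at most once, at any time and by any amount;

\medskip
\hspace*{15pt}{\boldmath$H_1$}: the sample is stationary and long-range dependent.

\medskip
We write $(a,b]$ for the interval of integers $i$ with $a<i\le b$. For an interval $L$, let $|L|$ be its cardinality and $L_j$ the set of its first $j$ elements. With $h(x,y)=\frac12\sgn(y-x)$, put
\[
H(I,J)=\sum_{i\in I}\sum_{j\in J}h(X_i,X_j),\qquad W_L(j)=H(L_j,L\setminus L_j),\qquad T(L)=|L|^{-3/2}\max_{j}|W_L(j)|,
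\]
and $T(\emptyset)=0$. In the absence of ties, $h(x,y)=1_{\{x\le y\}}-1/2$. Let $W_n=W_{(0,n]}$, and let $\hat k$ be the smallest maximizer of $|W_n(k)|$, $1\le k<n$. The statistic of \citet{G21} is
\begin{equation}\label{Mn}
M_n=M_n(\hat k),\qquad M_n(k)=\max\{T((0,k]),T((k,n])\}.
\end{equation}

Our modification uses a weight function $w$ which vanishes at $0$ and $1$. Set
\[
T^w(L)=|L|^{-3/2}\max_{0<j<|L|}\frac{|W_L(j)|}{w(j/|L|)}\quad\text{if }|L|\ge\log n,
\]
and $T^w(L)=0$ otherwise. We cut the sample where the two parts look most homogeneous:
\begin{equation}\label{Mw}
M_n^w=\min_{0\le k\le n}M_n^w(k),\qquad M_n^w(k)=\max\{T^w((0,k]),T^w((k,n])\}.
\end{equation}
The smallest minimizer is denoted by $\tilde k$.

Both ingredients of (\ref{Mw}) have been used before. Minimizing a lack-of-fit statistic over segmentations is a known way to obtain conservative inference; see \citet{FMS}, \citet{HM} and, for a segmentation algorithm with Wilcoxon statistics, \citet{RKCR}. Weights are the classical remedy for changes near the boundary; see \citet{CH}, \citet{Schwaar} and \citet{DVW}. Here the weights have a further effect: they prevent the minimization from lowering the statistic, so that the test becomes asymptotically exact.

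Section \ref{results} contains the assumptions and the theorems. Section \ref{implementation} deals with critical values and the long-run variance. The proofs are in Section \ref{proofs}.

\section{Definitions, assumptions and main results}\label{results}

The positive constants $c,C$ may change from line to line. They depend neither on $n$ nor on the location and size of the change. We write $U_n\asymp_P a_n$ if both $U_n/a_n$ and $a_n/U_n$ are $O_P(1)$. The processes $B,B^{(1)},B^{(2)}$ are Brownian bridges and $\BM$ is a Brownian motion, all independent. The supremum norm is $\|\cdot\|_\infty$, and $\Phi$, $\varphi$ are the standard normal distribution function and density.

\subsection*{Null hypothesis: short-range dependence with a change in mean}

The model under $H_0$ is
\begin{equation}\label{null}
X_i=Y_i+\mu+\Delta_n1_{\{i>k^*\}},\qquad 1\le i\le n,
\end{equation}
where $k^*=k_n^*\in\{0,\ldots,n\}$ and $\Delta_n\in\mathbb R$ are arbitrary sequences. The process $(Y_j)_{j\in\mathbb Z}$ is strictly stationary, does not depend on $n$, and has marginal distribution function $F$.

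\begin{definition}
Let $\mathcal F_0$ be the $\sigma$-field generated by $Y_j$, $j\le0$. The $\alpha$-dependence coefficients of $(Y_j)$ are
\[
\alpha(k)=\sup_x\E\big|\p(Y_k\le x\mid\mathcal F_0)-F(x)\big|,\qquad k\ge1.
\]
\end{definition}

These coefficients are bounded by a multiple of the strong mixing coefficients, and they are summable for many non-mixing processes; see \citet{DS}.

\begin{assumption}\label{A1}
The process $(Y_j)$ is ergodic, $F$ is continuous, $\sum_k\alpha(k)<\infty$, and
\[
\sigma^2=\sum_{k=-\infty}^\infty\Cov(F(Y_0),F(Y_k))>0.
\]
\end{assumption}

\begin{remark}\label{compare}
In \citet{G21}, $Y_j=f(Z_j,Z_{j-1},\ldots)$ is $L_1$ near epoch dependent, with constants $a_k$, on an absolutely regular process with coefficients $\beta_k$. It is assumed there that $\sum k^2(\beta_k+\sqrt{a_k})<\infty$ and that $F''$ is bounded, and a density condition excludes ties. Such a process is ergodic and has a bounded marginal density. For $Y'=\E(Y_{2k+1}\mid Z_k,\ldots,Z_{3k})$ we get
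\[
\E\big|1_{\{Y_{2k+1}\le x\}}-1_{\{Y'\le x\}}\big|\le\p(|Y_0-x|\le\sqrt{a_k})+\p(|Y_{2k+1}-Y'|>\sqrt{a_k})\le C\sqrt{a_k}.
\]
Hence $\alpha(2k+2)\le\alpha(2k+1)\le C(\beta_k+\sqrt{a_k})$. Those assumptions therefore imply $\sum k^2\alpha(k)<\infty$.

Summability cannot be relaxed to $\alpha(k)=O(1/k)$. Let $(Y_j)$ take a new independent uniform value at each epoch of a stationary renewal process and stay constant in between. Choose the renewal process so that the probability $\pi_k$ of no epoch in $(0,k]$ is of exact order $1/k$. Then $\alpha(k)\le\pi_k$ and $\Cov(F(Y_0),F(Y_k))=\pi_k/12$, so $\sigma^2=\infty$.
\end{remark}

Let $Y',Y''$ be independent with distribution function $F$. We describe the change by
\begin{equation}\label{parameters}
\begin{gathered}
m=\min\{k^*,n-k^*\},\qquad \delta_n=\tfrac12\p(|Y'-Y''|\le|\Delta_n|),\\
\kappa_n=\frac{\delta_nm}{n^{1/2}},\qquad \lambda_n=\frac{\delta_nm^{5/2}}{n^2}=\kappa_n\Big(\frac mn\Big)^{3/2}.
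\end{gathered}
\end{equation}
Cover a bounded set of probability at least $1/2$ by disjoint intervals of length $|\Delta_n|$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{deltalower}
\delta_n\ge c\min\{|\Delta_n|,1\}.
\end{equation}
If $F$ has a bounded density, this is the exact order of $\delta_n$.

\begin{assumption}\label{A2}
The function $w:(0,1)\to(0,\infty)$ is continuous, $w(t)=w(1-t)$ and $w(0+)=0$. On $(0,1/2]$, $w(t)$ is non-decreasing and $w(t)/\sqrt t$ is non-increasing. Moreover, $\int_0^{1/2}w(t)^{-2}dt<\infty$.
\end{assumption}

An example is
\begin{equation}\label{weight}
w(t)=\sqrt t\,\big(\log(e^2/t)\big)^{p},\qquad 0<t\le1/2,\quad 1/2<p\le1.
\end{equation}

\subsection*{Alternative: long-range dependence}

We keep the alternative of \citet{G21}:
\begin{equation}\label{alt}
X_i=G(\xi_i)+\mu.
\end{equation}
Here $G$ is strictly monotone, and $(\xi_j)$ is a stationary Gaussian process with standard normal marginals such that $k^{1-2d}\Cov(\xi_0,\xi_k)\to c_0>0$ for some $0<d<1/2$.

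\subsection*{Main results}

Let $Z=\max\{\|B^{(1)}\|_\infty,\|B^{(2)}\|_\infty\}$.

\begin{theorem}\label{iff}
Let $(X_j)$ follow (\ref{null}) and let Assumption \ref{A1} hold. Then
\[
M_n\xrightarrow{d}\sigma Z\qquad\text{if and only if}\qquad\lambda_n\to\infty.
\]
\end{theorem}

The proof of sufficiency does not use $\sigma>0$. By Remark \ref{compare} and (\ref{deltalower}), it contains Theorem 2.1 of \citet{G21}. It also covers changes of fixed or growing size, and change-points with $m/n\to0$.

The next theorem describes what happens when $\lambda_n$ stays bounded. Let $\tau$ be the maximizer of $\BM(t)-t$ over $t\ge0$. For $\kappa\ge0$ and $0\le\theta\le1/2$ put
\[
V(t)=B(t)+\frac\kappa\sigma\phi_\theta(t),\qquad \phi_\theta(t)=\min\{t/\theta,1\}-t\ \ (\theta>0),\qquad\phi_0(t)=1-t.
\]
Let $\zeta$ be the maximizer of $|V|$ on $[0,1]$, and set
\[
Z_{\kappa,\theta}=\max\Big\{\frac1{\sqrt\zeta}\sup_{t\le\zeta}\Big|V(t)-\frac t\zeta V(\zeta)\Big|,\ \frac1{\sqrt{1-\zeta}}\sup_{t\ge\zeta}\Big|V(t)-\frac{1-t}{1-\zeta}V(\zeta)\Big|\Big\}.
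\]
A continuous Gaussian process on a $\sigma$-compact metric space whose increments have positive variance has almost surely at most one maximizer \citep[Lemma 2.6]{KP}. Applied to $\BM(t)-t$ and to $\pm V(t)$, $0<t<1$, this shows that $\tau$ and $\zeta$ are unique. By the law of the iterated logarithm, $0<\tau<\infty$ and $0<\zeta<1$ almost surely. The support of $\tau$ is unbounded, because the increments of $\BM$ are independent and unbounded.

\begin{theorem}\label{regimes}
Let $(X_j)$ follow (\ref{null}) and let Assumption \ref{A1} hold.
\begin{enumerate}[a)]
\item If $\kappa_n\to\infty$ and $\lambda_n\to\lambda\in(0,\infty)$, then
\[
M_n\xrightarrow{d}\sigma\max\Big\{\sup_{0\le t\le1}\Big|B^{(1)}(t)+\frac{\sigma\tau}{\lambda}t\Big|,\ \|B^{(2)}\|_\infty\Big\}.
\]
\item If $\kappa_n\to\infty$ and $\lambda_n\to0$, then $M_n\asymp_P\min\{\kappa_n^2,1/\lambda_n\}$. In particular, $M_n\to_p\infty$.
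\item If $\kappa_n\to\kappa\in[0,\infty)$ and $m/n\to\theta$, then $M_n\xrightarrow{d}\sigma Z_{\kappa,\theta}$.
\end{enumerate}
\end{theorem}

Every sequence $(k^*,\Delta_n)$ has a subsequence along which either $\lambda_n\to\infty$ or one of a)--c) applies. The case of no change is c) with $\kappa=0$.

For a fixed $\Delta\ne0$, the nominal limit holds exactly when $m/n^{4/5}\to\infty$, and $M_n$ diverges when $n^{1/2}\ll m\ll n^{4/5}$. For $m=[n^{2/3}]$ it has order $n^{1/3}$. Thus the test based on $M_n$, with $\sigma$ known or consistently estimated, has asymptotic size one over $H_0$. The cause is that $\hat k$ overshoots towards the middle of the sample by about $n/\kappa_n^2$ observations, and the shorter subsample then contains a detectable change.

\begin{remark}
Theorems \ref{iff} and \ref{regimes} also hold for the unstudentized CUSUM statistic of \citet{BHKS}, that is for $h(x,y)=y-x$, with $\delta_n=|\Delta_n|$ bounded. It suffices that the partial sums of the centred stationary noise satisfy the invariance principle with variance $\sigma^2>0$ and that $\E\max_{k\le n}(Y_1+\dots+Y_k)^2\le Cn$. Indeed, Lemma \ref{bounds} below then holds with $S(I)=-\sum_{i\in I}Y_i$ and $R=0$, and the rest of the proof is unchanged.
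\end{remark}

We now turn to the statistic (\ref{Mw}). Put $Z_w=\max\{\|B^{(1)}/w\|_\infty,\|B^{(2)}/w\|_\infty\}$ and
\[
\gamma_n=\frac{\kappa_n}{w(m/n)}\qquad(\gamma_n=0\text{ if }m=0).
\]

\begin{theorem}\label{uniform}
Let $(X_j)$ follow (\ref{null}) and let Assumptions \ref{A1} and \ref{A2} hold. Then $Z_w$ is finite and has a continuous distribution, and the following statements hold.
\begin{enumerate}[a)]
\item For every $x>0$,
\[
\limsup_{n\to\infty}\ \sup_{0\le k^*\le n,\ \Delta_n\in\mathbb R}\p(M_n^w>\sigma x)\le\p(Z_w>x).
\]
\item If $\gamma_n\to\infty$, then
\[
M_n^w=M_n^w(k^*)+o_P(1)\xrightarrow{d}\sigma Z_w\qquad\text{and}\qquad M_n(\tilde k)\xrightarrow{d}\sigma Z.
\]
\end{enumerate}
\end{theorem}

Since $\gamma_n\ge c\kappa_n\ge c\lambda_n$, part b) covers the range $\lambda_n\to\infty$ as well as cases a) and b) of Theorem \ref{regimes}. For the weight (\ref{weight}) its condition reads
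\[
\frac{m\delta_n^2}{\log^{2p}(e^2n/m)}\to\infty.
\]
For a change of fixed size, cutting at $\tilde k$ instead of $\hat k$ thus lowers the requirement for the limit $\sigma Z$ from $m\gg n^{4/5}$ to $m\gg(\log n)^{2p}$, for any $p>1/2$. We do not claim that this logarithmic factor is the smallest possible.

The last theorem shows that no choice of the cut removes long-range dependence.

\begin{theorem}\label{power}
Let $(X_j)$ follow (\ref{alt}) and let Assumption \ref{A2} hold. Then $n^{-d}M_n^w$ is bounded away from zero in probability.
\end{theorem}

\section{Implementation of the test}\label{implementation}

\textbf{Critical values}\par\medskip
For a level $\alpha\in(0,1)$, let $c_\alpha$ solve $\p(\|B/w\|_\infty\le c_\alpha)=(1-\alpha)^{1/2}$. Then $\p(Z_w>c_\alpha)=\alpha$. The value $c_\alpha$ depends only on $\alpha$ and $w$.

\bigskip\noindent
\textbf{Estimation of long-run variance}\par\medskip
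A uniform statement requires an estimator of $\sigma$ which does not rely on locating the change. We use a rank version of the median of block differences of \citet{WZ}. Let $l=l_n$ be integers with $l\to\infty$ and $l/n\to0$. For $1\le j\le[n/(2l)]$ put
\[
U_j=\frac{H\big(((2j-2)l,(2j-1)l],\,((2j-1)l,2jl]\big)}{\sqrt{2l^3}},\qquad \hat\sigma=\frac{\operatorname{median}_j|U_j|}{\Phi^{-1}(3/4)}.
\]
The test rejects $H_0$ if $M_n^w>c_\alpha\hat\sigma$.

\begin{corollary}\label{test}
Let Assumption \ref{A2} hold. Under (\ref{null}) and Assumption \ref{A1},
\[
\lim_{n\to\infty}\ \sup_{0\le k^*\le n,\ \Delta_n\in\mathbb R}\p(M_n^w>c_\alpha\hat\sigma)=\alpha,
\]
and the rejection probability tends to $\alpha$ whenever $\gamma_n\to\infty$. Under (\ref{alt}) it tends to one.
\end{corollary}

All our results are asymptotic, and we report no new simulations. Those of \citet{G21} agree qualitatively with Theorem \ref{iff}. There, for $n=1000$ and $\Delta=1$, moving the change from $n/2$ to $n/4$ raises the empirical size from $4.68\%$ to $9.44\%$. This move divides $\lambda_n$ by $2^{5/2}$.

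\section{Proofs}\label{proofs}

We first prove the results on $M_n$, and then those on $M_n^w$.

\subsection{Proof of Theorems \ref{iff} and \ref{regimes}}\label{proofnull}

Under $H_0$ we use Assumption \ref{A1} only through stationarity, continuity of $F$, positivity of $\sigma$ and Lemma \ref{DR} below. These properties are preserved when the sign of the data or the direction of time is reversed. Our arguments apply to any maximizer $\hat k$ and any minimizer $\tilde k$. In Sections \ref{proofnull} and \ref{proofuniform} we may therefore assume
\[
\mu=0,\qquad\Delta_n\ge0,\qquad k^*=m\le n/2.
\]

For an interval $I$ let $I^-=I\cap(0,m]$, $I^+=I\cap(m,n]$ and $S(I)=\sum_{i\in I}(1/2-F(Y_i))$. We define the drift, the noise and the remainder by
\begin{align*}
D(I,J)&=\delta_n(|I^-||J^+|-|I^+||J^-|)=\delta_n(|J||I^-|-|I||J^-|),\\
N(I,J)&=H(I,J)-D(I,J),\\
R(I,J)&=N(I,J)-|J|S(I)+|I|S(J).
\end{align*}
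Like $H$, they are antisymmetric and additive in each argument. Their arguments are always intersected with $(0,n]$. Let $N^*(I,J)$ and $R^*(I,J)$ be the maxima of $|N(I',J')|$ and $|R(I',J')|$ over all subintervals $I'\subset I$, $J'\subset J$.

By antisymmetry, $W_L(j)=N(L_j,L)+D(L_j,L)$, where
\begin{equation}\label{tent}
D(L_j,L)=\delta_n\min\{j|L^+|,(|L|-j)|L^-|\}.
\end{equation}
This is non-negative and is largest at $j=|L^-|$. For $0\le t\le1$ we set
\begin{gather*}
\Sigma_L(t)=|L|^{-1/2}S(L_{[|L|t]}),\qquad B_L(t)=\Sigma_L(t)-t\Sigma_L(1),\\
\Gamma_L(t)=|L|^{-3/2}N(L_{[|L|t]},L),\qquad A(L)=\delta_n|L^-||L^+||L|^{-3/2}.
\end{gather*}
Thus $\Gamma_L$ is the normalized noise and $A(L)$ is the normalized maximal drift. We have
\begin{gather}
\big|T(L)-\|\Gamma_L\|_\infty\big|\le A(L),\qquad|T(L)-A(L)|\le\|\Gamma_L\|_\infty,\label{sandwich}\\
\|\Gamma_L-B_L\|_\infty\le|L|^{-3/2}R^*(L,L)+|L|^{-1/2}.\label{linear}
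\end{gather}
Finally, let $B_n^{(1)}=B_{(0,m]}$ and $B_n^{(2)}=B_{(m,n]}$. When $\kappa_n>0$, put $r=n/\kappa_n^2=n^2/(\delta_nm)^2$. Then
\begin{equation}\label{scales}
\frac rm=\frac{(m/n)^2}{\lambda_n^2},\qquad\frac{\delta_nr}{\sqrt m}=\frac1{\lambda_n},\qquad\frac{\delta_nm}{\sqrt r}=\kappa_n^2.
\end{equation}

The theorems follow from four lemmas, which are proved in Sections \ref{pbounds}--\ref{ptail}.

\begin{lemma}\label{bounds}
Let $I,J\subset(0,n]$ be non-random intervals, and let $\chi(u,v)=u\sqrt v+v\sqrt u$.
\begin{enumerate}[a)]
\item There is a bounded function $\varepsilon$ with $\varepsilon(u)\to0$ as $u\to\infty$, and a bounded function $\rho$ with $\rho(\Delta)\to0$ as $\Delta\to0$ and $\rho(0)=0$, such that
\[
\E R^*(I,J)\le\varepsilon(|I||J|)(|I||J|)^{3/4}+\rho(\Delta_n)\big\{\chi(|I^-|,|J^+|)+\chi(|I^+|,|J^-|)\big\}.
\]
\item If $|I|\le t\ell$ and $|J|\le\ell$ with $0<t\le1$, then $\E N^*(I,J)\le Ct^{1/2}\ell^{3/2}$ and
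\[
\p\big(N^*(I,J)>y\ell^{3/2}\big)\le C\big(ty^{-2}+t^{3/4}y^{-1}\big),\qquad y>0.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{split}
Let $m\to\infty$. Then $(B_n^{(1)},B_n^{(2)})\xrightarrow{d}\sigma(B^{(1)},B^{(2)})$. If $b$ is a random integer with $b-m=o_P(m)$, then
\[
\|\Gamma_{(0,b]}-B_n^{(1)}\|_\infty+\|\Gamma_{(b,n]}-B_n^{(2)}\|_\infty=o_P(1).
\]
\end{lemma}

\begin{lemma}\label{location}
Let $\kappa_n\to\infty$. Then $\hat k-m=O_P(r)$. If also $m/n\to0$, then $(\hat k-m)/r\xrightarrow{d}\sigma^2\tau$. If in addition $r/m\to0$, then
\[
\big((\hat k-m)/r,B_n^{(1)},B_n^{(2)}\big)\xrightarrow{d}\big(\sigma^2\tau,\sigma B^{(1)},\sigma B^{(2)}\big).
\]
\end{lemma}

\begin{lemma}\label{tail}
If $\theta>0$ or $\kappa=0$, then $\p(Z_{\kappa,\theta}>x)\le\exp\big(-\frac{17}8x^2+O(x\log x)\big)$ as $x\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{regimes}]
In a) and b), (\ref{parameters}) gives $m\to\infty$ and $m/n\to0$. By Lemma \ref{location}, $v=\hat k-m$ is positive with probability tending to one, and $v\asymp_Pr$. The second subsample then contains no change, so $T((\hat k,n])=\|\Gamma_{(\hat k,n]}\|_\infty$.

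a) By (\ref{scales}), $r/m\to0$. Hence $v=o_P(m)$, and $y_n=\delta_nv/\sqrt m$ converges in distribution to $\sigma^2\tau/\lambda$, jointly with $(B_n^{(1)},B_n^{(2)})$. Lemma \ref{split} and (\ref{tent}) give, uniformly in $j\le m$,
\[
\hat k^{-3/2}W_{(0,\hat k]}(j)=B_n^{(1)}(j/\hat k)+y_nj/\hat k+o_P(1).
\]
At $j=m$ this equals $y_n+o_P(1)$. For $m<j\le\hat k$ the normalized noise is uniformly $o_P(1)$, and the normalized drift lies in $[0,y_n]$. Therefore
\[
T((0,\hat k])=\sup_t|B_n^{(1)}(t)+y_nt|+o_P(1),\qquad T((\hat k,n])=\|B_n^{(2)}\|_\infty+o_P(1),
\]
and a) follows.

b) Fix $K>1$ and let $L=(0,m+Kr]$. On the event $r/K\le v\le Kr$ we have $(0,\hat k]\subset L$ and $|L|\le K^2\hat k$. Lemma \ref{bounds} b) thus gives $\|\Gamma_{(0,\hat k]}\|_\infty=O_P(1)$. It also gives $\|\Gamma_{(\hat k,n]}\|_\infty=O_P(1)$, because $\hat k=o_P(n)$. By (\ref{sandwich}),
\[
M_n=\frac{\delta_nmv}{(m+v)^{3/2}}+O_P(1).
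\]
The first term has exact order $\min\{\delta_nr/\sqrt m,\delta_nm/\sqrt r\}$ in probability. Now use (\ref{scales}).

c) If $\theta>0$, then $\delta_n\to0$, so $\Delta_n\to0$ by (\ref{deltalower}). If $\theta=0$, then $\chi(m,n-m)=o(n^{3/2})$. In both cases Lemma \ref{bounds} a) gives $R^*((0,n],(0,n])=o_P(n^{3/2})$. Put $V_n=B_{(0,n]}+\kappa_n\phi_{m/n}$. Uniformly in $0\le a\le k\le b\le n$,
\begin{equation}\label{local}
\frac{H((a,k],(a,b])}{n^{3/2}}=\frac{b-a}n\Big\{V_n\Big(\frac kn\Big)-V_n\Big(\frac an\Big)\Big\}-\frac{k-a}n\Big\{V_n\Big(\frac bn\Big)-V_n\Big(\frac an\Big)\Big\}+o_P(1).
\end{equation}
In particular, $n^{-3/2}W_n(k)=V_n(k/n)+o_P(1)$ uniformly in $k$.

If $\theta>0$ or $\kappa=0$, then $V_n\xrightarrow{d}\sigma V$ in the uniform norm. As $\zeta$ is unique, $(V_n,\hat k/n)\xrightarrow{d}(\sigma V,\zeta)$. Since $0<\zeta<1$, the claim follows from (\ref{local}) with $(a,b)=(0,\hat k)$ and $(a,b)=(\hat k,n)$.

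If $\theta=0$ and $\kappa>0$, then $V_n$ coincides on $[m/n,1]$ with $B_{(0,n]}+\kappa_n\phi_0$, which converges to $\sigma V$. For $k\le m$ we have, uniformly, $V_n(k/n)=\kappa k/m+o_P(1)$, and hence $|V_n(k/n)|\le|V_n(m/n)|+o_P(1)$. Since $\sigma\|V\|_\infty>\kappa$ almost surely, the indices $k<m$ asymptotically affect neither $\hat k$ nor the maximum defining $T((0,\hat k])$. The previous argument therefore applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Let $\lambda_n\to\infty$. Then $\kappa_n\to\infty$ and $m\to\infty$. By Lemma \ref{location} and (\ref{scales}), $\hat k-m=o_P(m)$ and $\delta_n|\hat k-m|=o_P(\sqrt m)$. For both subsamples $L$ it follows that
\[
A(L)\le\delta_n|\hat k-m||L|^{-1/2}=o_P(1).
\]
Now (\ref{sandwich}) and Lemma \ref{split} give $M_n\xrightarrow{d}\sigma Z$.

If $\lambda_n\not\to\infty$, one of the cases of Theorem \ref{regimes} holds along a subsequence. We show that none of them gives the limit $\sigma Z$. This is clear in case b).

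In case a), note that $\sup_t|B(t)+yt|\ge y$ for $y\ge0$. By Anderson's inequality, adding a deterministic function to $B$ does not increase the probability of a centred ball. Conditioning on $\tau$, we obtain for every $x>0$
\[
\p\Big(\max\Big\{\sup_t\Big|B^{(1)}(t)+\frac{\sigma\tau}\lambda t\Big|,\|B^{(2)}\|_\infty\Big\}\le x\Big)\le\p(\sigma\tau\le\lambda x)\p(Z\le x)<\p(Z\le x).
\]

In case c) with $\theta=0$ and $\kappa>0$, we have $Z_{\kappa,0}\ge V(0)=\kappa/\sigma$, whereas $\p(Z<\kappa/\sigma)>0$. In the remaining part of case c), Lemma \ref{tail} applies, whereas $\p(Z>x)\ge\p(\sup_tB(t)>x)=e^{-2x^2}$.
\end{proof}

\subsubsection{Auxiliary results}

We use Theorem 1 and Proposition 1 of \citet{DR} in the following form. Let $(Y_j)$ be stationary and ergodic, and let $\eta_j=f(Y_j)$ be bounded and centred, with $v=\sum_{k\ge0}\E|\eta_0\E(\eta_k\mid\mathcal F_0)|<\infty$. Then the partial sums of $(\eta_j)$ satisfy the invariance principle with variance $\sum_{k\in\mathbb Z}\E\eta_0\eta_k$, and
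\[
\E\max_{k\le n}(\eta_1+\dots+\eta_k)^2\le Cnv
\]
with a universal constant $C$. Define
\[
\omega(p)=\Big(p+\sum_{k\ge1}\min\{p,\alpha(k)\}\Big)^{1/2},\qquad0\le p\le1.
\]
This function is bounded and increasing, and $\omega(p)\to0$ as $p\to0$.

\begin{lemma}\label{DR}
If $|L|\to\infty$, then $\Sigma_L\xrightarrow{d}\sigma\BM$. For every real interval $Q$ with $\p(Y_0\in Q)\le p$,
\begin{equation}\label{maximal}
\Big\|\max_{I'\subset I}\Big|\sum_{i\in I'}\big(1_{\{Y_i\in Q\}}-\p(Y_0\in Q)\big)\Big|\Big\|_{L_2}\le C\omega(p)|I|^{1/2},
\end{equation}
where the maximum is over subintervals of $I$.
\end{lemma}

\begin{proof}
For $\eta_j=1_{\{Y_j\in Q\}}-\p(Y_0\in Q)$ we have $|\eta_j|\le1$, $\E|\eta_0|\le2p$ and $\E|\E(\eta_k\mid\mathcal F_0)|\le2\alpha(k)$. Hence $v\le2\omega(p)^2$, which gives (\ref{maximal}). Since $F(y)=\int1_{\{z\le y\}}dF(z)$, the variables $\eta_j=1/2-F(Y_j)$ satisfy $\E|\E(\eta_k\mid\mathcal F_0)|\le\alpha(k)$. This gives the invariance principle.
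\end{proof}

The next lemma shows that partial sums on different time scales are asymptotically independent.

\begin{lemma}\label{independence}
Let $L^1,\ldots,L^p$ be intervals depending on $n$, with $|L^1|\to\infty$ and $|L^i|/|L^{i+1}|\to0$. Then $\Sigma_{L^1},\ldots,\Sigma_{L^p}$ converge jointly to independent copies of $\sigma\BM$.
\end{lemma}

\begin{proof}
We use induction on $p$. Let $f$ and $g$ be bounded Lipschitz functionals. Let $f_j$ and $g_j$ be the values of $f(\Sigma_{L^1})$ and $g(\Sigma_{L^2},\ldots,\Sigma_{L^p})$ after all intervals are shifted by $j|L^1|$. By stationarity, $\E f_0g_0=\E f_jg_j$. For fixed $j$ the shift is $o(|L^2|)$, so $g_j-g_0=o_P(1)$ by the asymptotic equicontinuity contained in the invariance principle. Hence, for fixed $K$,
\[
\E f_0g_0=\E\Big(g_0\,\frac1K\sum_{j=1}^Kf_j\Big)+o(1).
\]
By the invariance principle on an interval of length $K|L^1|$, the variables $f_1,\ldots,f_K$ converge jointly to independent copies of $f(\sigma\BM)$. Thus
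\[
\limsup_n|\E f_0g_0-\E f(\sigma\BM)\E g_0|\le CK^{-1/2}.
\]
Let $K\to\infty$ and apply the induction hypothesis to $g_0$.
\end{proof}

For $\Delta\in\mathbb R$ the Hoeffding decomposition of the shifted kernel is
\begin{equation}\label{hoeffding}
h(x,y+\Delta)=\Theta_\Delta+f_\Delta(x)-f_{-\Delta}(y)+g_\Delta(x,y),
\end{equation}
where $\Theta_\Delta=\E h(Y',Y''+\Delta)$ and $f_\Delta(x)=1/2-F(x-\Delta)-\Theta_\Delta$. Note that $\Theta_{\pm\Delta_n}=\pm\delta_n$.

\citet{DS} control the degenerate part $g_\Delta$ under $\sum\alpha(k)<\infty$ for two independent samples, and under a stronger $\beta$-type condition for adjacent samples. We need a maximal inequality for arbitrary parts of one series.

\begin{lemma}\label{degenerate}
For all non-empty intervals $I,J$ and all $\Delta\in\mathbb R$, with $u=|I||J|$,
\[
\E\max_{I'\subset I,\,J'\subset J}\Big|\sum_{i\in I'}\sum_{j\in J'}g_\Delta(Y_i,Y_j)\Big|\le C\omega(u^{-1/4})^{1/2}u^{3/4}.
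\]
\end{lemma}

\begin{proof}
Define signed measures by
\[
\nu_1(Q)=\sum_{i\in I'}\big(1_{\{Y_i\in Q\}}-\p(Y_0\in Q)\big),\qquad\nu_2(Q)=\sum_{j\in J'}\big(1_{\{Y_j+\Delta\in Q\}}-\p(Y_0+\Delta\in Q)\big).
\]
The double sum equals $\iint h\,d\nu_1d\nu_2$. Let $K\ge1$ be an integer. As $F(x)+F(x-\Delta)$ is continuous, the real line splits into consecutive intervals $Q_1,\ldots,Q_{2K}$, each of probability at most $1/K$ under the laws of both $Y_0$ and $Y_0+\Delta$.

The kernel $h$ is constant on $Q_a\times Q_b$ for $a\ne b$. These rectangles contribute
\[
\frac12\sum_b\nu_2(Q_b)\Big\{\nu_1\Big(\bigcup_{a<b}Q_a\Big)-\nu_1\Big(\bigcup_{a>b}Q_a\Big)\Big\}.
\]
The total variation measure of $\nu_1$ satisfies $|\nu_1|(Q_b)\le|\nu_1(Q_b)|+2|I|/K$ and $|\nu_1|(\mathbb R)\le2|I|$. The same holds for $\nu_2$ with $J$ in place of $I$. The diagonal squares therefore contribute, in absolute value, at most
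\[
\frac12\sum_b|\nu_1|(Q_b)\,|\nu_2|(Q_b)\le\frac12\sum_b|\nu_1(Q_b)||\nu_2(Q_b)|+\frac{4u}K.
\]
Take maxima over $I'$ and $J'$ in each factor, and apply the Cauchy--Schwarz inequality and (\ref{maximal}). The expectation in the lemma is then at most $C(K\omega(1/K)u^{1/2}+u/K)$. It remains to choose $K=\lceil yu^{1/4}\rceil$ with $y=(\omega(1)/\omega(u^{-1/4}))^{1/2}\ge1$.
\end{proof}

\subsubsection{Proof of Lemma \ref{bounds}}\label{pbounds}

\begin{proof}
Split $I'\times J'$ into the four rectangles $(I')^\pm\times(J')^\pm$. On each of them $h(X_i,X_j)=h(Y_i,Y_j+\Delta)$. Here $\Delta=\Delta_n$ if $i\le m<j$, $\Delta=-\Delta_n$ if $j\le m<i$, and $\Delta=0$ otherwise. Insert (\ref{hoeffding}). The constant terms add up to $D(I',J')$. The degenerate terms are bounded by Lemma \ref{degenerate}, which gives $\varepsilon(u)=C\omega(u^{-1/4})^{1/2}$.

The function $f_\Delta$ is a centred mixture of indicators of half-lines. By (\ref{maximal}) and Minkowski's inequality, the maximum of the linear terms has $L_2$ norm at most $C\chi(|I|,|J|)$. Under the conditions of b) this is at most $Ct^{1/2}\ell^{3/2}$, while the maximum of the degenerate terms has mean at most $Ct^{3/4}\ell^{3/2}$. Markov's inequality gives b).

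Replacing $f_{\pm\Delta_n}$ by $f_0$ turns the linear terms into $|J'|S(I')-|I'|S(J')$. This replacement affects only the two mixed rectangles. Up to sign, $f_{\pm\Delta_n}-f_0$ is a centred mixture of indicators of intervals of length $\Delta_n$. For example,
\[
F(x)-F(x-\Delta_n)=\int1_{\{z\le x<z+\Delta_n\}}dF(z).
\]
Hence (\ref{maximal}) gives a) with $\rho(\Delta)=C\omega\big(\sup_z\{F(z+|\Delta|)-F(z)\}\big)$. This tends to zero with $\Delta$, because $F$ is uniformly continuous.
\end{proof}

\subsubsection{Proof of Lemma \ref{split}}

\begin{proof}
By passing to subsequences we may assume that $m/n$ converges. If the limit is positive, the joint convergence follows from the invariance principle for $\Sigma_{(0,n]}$. If it is zero, it follows from Lemma \ref{independence}.

Choose integers $e_n=o(m)$ with $\p(|b-m|\le e_n)\to1$, and let $L^1=(0,m+e_n]$ and $L^2=(m-e_n,n]$. Then $\chi(m,e_n)=o(|L^1|^{3/2})$ and $\chi(e_n,n-m)=o(|L^2|^{3/2})$. By Lemma \ref{bounds} a), $R^*(L^i,L^i)=o_P(|L^i|^{3/2})$ for $i=1,2$. By (\ref{linear}), we may thus replace $\Gamma_{(0,b]}$ and $\Gamma_{(b,n]}$ by $B_{(0,b]}$ and $B_{(b,n]}$. Moving the endpoint from $b$ to $m$ changes these processes by $o_P(1)$ uniformly, because $\Sigma_{L^1}$ and $\Sigma_{L^2}$ are tight and asymptotically equicontinuous.
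\end{proof}

\subsubsection{Proof of Lemma \ref{location}}

\begin{proof}
The drift of $W_n$ is non-negative, and at $k=m$ it is at least $\kappa_nn^{3/2}/2$. The noise is uniformly $O_P(n^{3/2})$ by Lemma \ref{bounds} b). So, with probability tending to one, $\hat k$ maximizes $W_n$ itself. We work on this event, which we call $\Omega_n$. For $j\ge0$,
\begin{align}
W_n(m+j)-W_n(m)&=-\delta_nmj+N((m,m+j],(0,n]),\label{right}\\
W_n(m-j)-W_n(m)&=-\delta_n(n-m)j-N((m-j,m],(0,n]).\label{left}
\end{align}
Let $u>0$. If $2^qu\le\hat k-m<2^{q+1}u$, then $N^*((m,m+2^{q+1}u],(0,n])\ge\delta_nm2^qu$. By Lemma \ref{bounds} b) and Markov's inequality,
\[
\p(\hat k-m\ge u,\ \Omega_n)\le C\sum_{q\ge0}\frac{n(2^qu)^{1/2}}{\delta_nm2^qu}\le C\sqrt{r/u}.
\]
In the same way, (\ref{left}) and $n-m\ge n/2$ give $\max\{m-\hat k,0\}=O_P(\delta_n^{-2})$. Since $\delta_n^{-2}=r(m/n)^2$, the first claim follows.

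Now let $m/n\to0$. Then $r\to\infty$ and $r/n\to0$. For fixed $K$, Lemma \ref{bounds} a) gives
\[
\E R^*((m,m+Kr],(0,n])=O\big((rn)^{3/4}+r\sqrt m+m\sqrt r\big)=o(n\sqrt r).
\]
Moreover, $rS((0,n])=o_P(n\sqrt r)$ and $\delta_nmr=n\sqrt r$. Hence (\ref{right}) yields, uniformly for $0\le t\le K$,
\begin{equation}\label{zoom}
\frac{W_n(m+[rt])-W_n(m)}{n\sqrt r}=\frac{S((m,m+rt])}{\sqrt r}-t+o_P(1).
\end{equation}
This process converges in distribution to $\sigma\BM(t)-t$, whose maximum over $[0,K]$ is almost surely positive.

On the other hand, by (\ref{left}) and Lemma \ref{bounds} b),
\[
\max_{0\le j\le K\delta_n^{-2}}\{W_n(m-j)-W_n(m)\}=O_P(n/\delta_n)=o_P(n\sqrt r).
\]
Therefore $\p(\hat k>m)\to1$. The sequence $(\hat k-m)/r$ is tight, and the limit of (\ref{zoom}) has a unique maximizer on $[0,\infty)$. By the argmax theorem \citep[Theorem 3.2.2]{VW}, $(\hat k-m)/r$ converges in distribution to this maximizer. By Brownian scaling, it has the law of $\sigma^2\tau$.

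If also $r/m\to0$, apply Lemma \ref{independence} to $(m,m+Kr]$, $(0,m]$ and $(m,n]$. The process (\ref{zoom}) then converges jointly with $B_n^{(1)}$ and $B_n^{(2)}$, and the limits are independent. This gives the last claim.
\end{proof}

\subsubsection{Proof of Lemma \ref{tail}}\label{ptail}

\begin{proof}
In this proof constants may depend on $\kappa$ and $\theta$. The drift of $V$ is bounded by $C\min\{t,1-t\}$. We use only this bound, which is symmetric in $t$ and $1-t$. So it suffices to treat the first term of $Z_{\kappa,\theta}$, which we call $Z'$.

First we exclude small values of $\zeta$. For large $x$,
\[
\p(\zeta<x^{-8})\le\p(\|V\|_\infty\le x^{-2})+\p\Big(\sup_{t\le x^{-8}}|V(t)|>x^{-2}\Big)\le Ce^{-cx^4}.
\]
For the first term we used Anderson's inequality and $\p(\|B\|_\infty\le y)\le Ce^{-c/y^2}$. For the second we used $B(t)\overset d=\BM(t)-t\BM(1)$ and the reflection principle.

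Since $|V(s)|\le|V(\zeta)|$ for all $s$, we have $Z'\le2|V(\zeta)|/\sqrt\zeta$. On the event $\{Z'>x,\ \zeta\ge x^{-8}\}$, taking $t=\zeta$ therefore shows that
\[
\Psi:=\sup_{x^{-8}\le t\le1}\ \sup_{s\le t}\ \frac1{\sqrt t}\Big\{4\Big|B(s)-\frac stB(t)\Big|+\frac12|B(t)|\Big\}\ge\frac{17}4x-C.
\]
After writing out the two signs, $\Psi$ is the supremum of a centred Gaussian field. The variable $B(s)-sB(t)/t$ is independent of $B(t)$ and has variance at most $t/4$. So the variances of the field are at most $16/4+1/4=17/4$. Splitting the range of $t$ into $O(\log x)$ dyadic intervals, and using $\E\sup_{s\le t}|B(s)|\le C\sqrt t$, we get $\E\Psi=O(\log x)$. The Borell--TIS inequality \citep[Theorem 2.1.1]{AT} gives
\[
\p(\Psi\ge\E\Psi+y)\le\exp(-2y^2/17),\qquad y>0.
\]
Taking $y=17x/4-O(\log x)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{uniform}}\label{proofuniform}

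For $q\ge1$ let $s_q=2^{-q}w(2^{-q})^{-2}+2^{-3q/4}w(2^{-q})^{-1}$. Then $\sum_qs_q<\infty$, because $w^{-2}$ is integrable and $w(t)\ge c\sqrt t$ on $(0,1/2]$. Let $\mathcal L$ be the family of the intervals $(0,b]$ and $(b,n]$ which contain observations from both sides of the change.

\begin{lemma}\label{edges}
\begin{enumerate}[a)]
\item For every interval $L\subset(0,n]$, every $q_0\ge1$ and every $x>0$,
\[
\p\Big(\max_{0<\min\{j,|L|-j\}\le2^{-q_0}|L|}\frac{|N(L_j,L)|}{|L|^{3/2}w(j/|L|)}>x\Big)\le C(x^{-1}+x^{-2})\sum_{q\ge q_0}s_q.
\]
\item We have
\[
\Xi_n:=\max_{L\in\mathcal L}\frac{|N(L^-,L^+)|}{|L|^{3/2}w(|L^-|/|L|)}=O_P(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that one of the intervals $I,J$ has at most $2^{-q}\ell$ elements and the other at most $\ell$. By Lemma \ref{bounds} b),
\begin{equation}\label{dyadic}
\p\big(N^*(I,J)>x\ell^{3/2}w(2^{-q})/4\big)\le C(x^{-1}+x^{-2})s_q.
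\end{equation}
Note also that $w(2^{-q-1})\ge w(2^{-q})/\sqrt2$.

For a), apply (\ref{dyadic}) with $\ell=|L|$ to each group $2^{-q-1}|L|<j\le2^{-q}|L|$, and sum over $q\ge q_0$. The right end is treated in the same way, since $N(L_j,L)=-N(L\setminus L_j,L)$.

For b), consider the two types of intervals separately. For each type, one of $L^-,L^+$ is a fixed interval, of length $u$ say. The other runs through nested intervals of length $v\ge1$. For $q\ge1$, form the group $2^{q-1}u<v\le2^qu$ with $\ell=2^qu$, and the group $2^{-q}u<v\le2^{1-q}u$ with $\ell=2u$. In both groups $|L|\ge\ell/2$ and $\min\{u,v\}/|L|\ge2^{-q-1}$. The denominator in b) is thus at least $\ell^{3/2}w(2^{-q})/4$. Summing (\ref{dyadic}) over all groups gives $\p(\Xi_n>x)\le C(x^{-1}+x^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{uniform}]
We first consider the cut at the true change-point. On $(0,m]$ and on $(m,n]$ the drift vanishes. Suppose that $m\ge\log n$, and put
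\[
Z_n(\eta)=\max_{i=1,2}\ \sup_{\eta\le t\le1-\eta}\frac{|B_n^{(i)}(t)|}{w(t)},\qquad0<\eta<1/2.
\]
Lemmas \ref{split} and \ref{edges} a) give, for every $x>0$,
\begin{equation}\label{truncation}
\lim_{\eta\to0}\limsup_{n\to\infty}\p\big(|M_n^w(m)-Z_n(\eta)|>x\big)=0.
\end{equation}
Passing to the limit in Lemma \ref{edges} a) shows that $B/w$ tends to zero at both ends of $(0,1)$, almost surely. So $B/w$ is a non-zero centred Gaussian element of $C[0,1]$. The norm of such an element is finite and has a continuous distribution \citep{Ts}, and hence the same holds for $Z_w$. By Lemma \ref{split} and (\ref{truncation}),
\begin{equation}\label{oracle}
M_n^w(m)\xrightarrow{d}\sigma Z_w.
\end{equation}
If instead $m<\log n$, then $M_n^w(m)=T^w((m,n])$. By (\ref{linear}) and Lemmas \ref{bounds} a), \ref{DR} and \ref{edges} a), this converges in distribution to $\sigma\|B^{(2)}/w\|_\infty\le\sigma Z_w$.

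a) Choose sequences $(k^*,\Delta_n)$ which attain the supremum up to $1/n$. Every subsequence has a further subsequence on which one of the two cases above holds throughout. Since $M_n^w\le M_n^w(m)$, the claim follows.

b) For $t\le1/2$, the monotonicity of $w(s)/\sqrt s$ gives
\[
\int_t^{1/2}\frac{ds}{w(s)^2}\ge\frac t{w(t)^2}\log\frac1{2t}.
\]
Together with $w(t)\ge c\sqrt t$, this yields $t/w(t)^2\le C/\log(e/t)$. Hence $\gamma_n^2\le Cm/\log(en/m)$, and $\gamma_n\to\infty$ forces $m/\log n\to\infty$. In particular (\ref{oracle}) holds, and $\Lambda_n:=M_n^w(m)+\Xi_n=O_P(1)$.

If $\tilde k=m$, neither subsample has a drift. Otherwise exactly one of $(0,\tilde k]$ and $(\tilde k,n]$ belongs to $\mathcal L$. Call it $L$, and let
\[
v=\min\{|L^-|,|L^+|\}=\min\{|\tilde k-m|,m\}.
\]
We have $|L|\ge m\ge\log n$ and $T^w(L)\le M_n^w\le M_n^w(m)$. The term $j=|L^-|$ of $T^w(L)$ therefore gives
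\begin{equation}\label{key}
A(L)\le\Lambda_n\,w(v/|L|).
\end{equation}
Now $A(L)\ge\delta_nv/(2|L|^{1/2})$. By Assumption \ref{A2},
\[
|L|^{1/2}w(v/|L|)\le n^{1/2}w(v/n)\le n^{1/2}w(m/n).
\]
Inserting both bounds in (\ref{key}), we get $v/m\le2\Lambda_n/\gamma_n=o_P(1)$. Thus $\tilde k-m=o_P(m)$ and $v/|L|=o_P(1)$. Since $w(0+)=0$, a second use of (\ref{key}) gives $A(L)=o_P(1)$.

So the drift is negligible in both subsamples. By (\ref{sandwich}) and Lemma \ref{split}, $M_n(\tilde k)\xrightarrow{d}\sigma Z$. With probability tending to one, both subsamples are longer than $\log n$. As $w$ is bounded away from zero on $[\eta,1-\eta]$, Lemma \ref{split} also gives, for every fixed $\eta$,
\[
Z_n(\eta)-o_P(1)\le M_n^w(\tilde k)=M_n^w\le M_n^w(m).
\]
By (\ref{truncation}), $M_n^w=M_n^w(m)+o_P(1)$, and (\ref{oracle}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{power}}

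A strictly monotone $G$ changes $H$ at most by a sign, so we take $X_i=\xi_i$. Ties then have probability zero. Write $\xi(I)=\sum_{i\in I}\xi_i$. The proof of the next lemma follows \citet{DRT}; compare also \citet{G21}.

\begin{lemma}\label{reduction}
Let $c_1=1/(2\sqrt\pi)$. Uniformly over intervals $I,J\subset(0,n]$,
\[
H(I,J)=c_1\big(|I|\xi(J)-|J|\xi(I)\big)+o_P(n^{3/2+d}).
\]
\end{lemma}

\begin{proof}
By additivity and antisymmetry we may assume that $I$ and $J$ are disjoint. Let $E_I(x)=\sum_{i\in I}(1_{\{\xi_i\le x\}}-\Phi(x))$. The uniform reduction principle of \citet[Theorem 3.1]{DT} gives
\[
\max_{I\subset(0,n]}\sup_x|E_I(x)+\varphi(x)\xi(I)|=o_P(n^{1/2+d}),
\]
and their functional limit theorem gives $\max_I|\xi(I)|=O_P(n^{1/2+d})$. We have
\[
H(I,J)=\sum_{j\in J}E_I(\xi_j)-|I|\int E_J\,d\Phi.
\]
Replace $E_I$ by $-\varphi\,\xi(I)$ and $E_J$ by $-\varphi\,\xi(J)$. Since $\int\varphi\,d\Phi=c_1$, the ergodic theorem gives $\max_J|\sum_{j\in J}\varphi(\xi_j)-c_1|J||=o(n)$ almost surely. The claim follows.
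\end{proof}

\begin{proof}[Proof of Theorem \ref{power}]
Let $p=[n/4]$, and consider the two pairs
\[
(I,J)=\big((0,p],(p,2p]\big)\qquad\text{and}\qquad(I,J)=\big((n-2p,n-p],(n-p,n]\big).
\]
For every cut, the longer subsample $L$ has $|L|\ge n/2$ and contains one of these pairs. Both $H(I,L)$ and $H(J,L)$ are differences of two values of $W_L$. By Lemma \ref{reduction}, uniformly in the cut,
\[
4|L|^{3/2}T(L)\ge|H(I,L)-H(J,L)|=c_1|L|\,|\xi(I)-\xi(J)|+o_P(n^{3/2+d}).
\]
Since $T^w(L)\ge T(L)/w(1/2)$, we obtain
\[
M_n^w\ge cn^{-1/2}\min|\xi(I)-\xi(J)|-o_P(n^d),
\]
where the minimum is over the two pairs. For each pair, $\xi(I)-\xi(J)$ is centred normal with variance
\[
4\Var\xi(I)-\Var\xi(I\cup J)=\frac{c_0(4-2^{2d+1})}{d(2d+1)}\,p^{2d+1}(1+o(1)).
\]
The constant is positive because $d<1/2$. This proves the theorem.
\end{proof}

\subsection{Proof of Corollary \ref{test}}

\begin{proof}
Under (\ref{null}), let $U_j^0$ be computed like $U_j$, but from $(Y_i)$. Whatever $k^*$ and $\Delta_n$ are, $U_j=U_j^0$ for all but at most one $j$. For each $n$ the sequence $(U_j^0)$ is stationary. By Lemmas \ref{DR} and \ref{degenerate}, for fixed $K$ the variables $U_1^0,\ldots,U_K^0$ converge jointly to independent $N(0,\sigma^2)$ variables.

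Let $p=[n/(2l)]$, which tends to infinity. Dividing $1,\ldots,p$ into groups of $K$ consecutive indices, we get for $x>0$
\[
\limsup_{n\to\infty}\E\Big|\frac1p\sum_{j=1}^p1_{\{|U_j^0|\le x\}}-\big(2\Phi(x/\sigma)-1\big)\Big|\le K^{-1/2}.
\]
As $K$ is arbitrary, $\hat\sigma\to_p\sigma$ uniformly in $(k^*,\Delta_n)$. Theorem \ref{uniform} and the continuity of the distribution of $Z_w$ now give the upper bound $\alpha$, and the limit $\alpha$ when $\gamma_n\to\infty$. The latter case occurs, for instance, for $k^*=[n/2]$ and $\Delta_n=1$. So the supremum converges to $\alpha$.

Under (\ref{alt}), the $U_j$ are identically distributed, and $U_1=O_P(l^d)$ by Lemma \ref{reduction} applied to a sample of size $2l$. By Markov's inequality,
\[
\p(\operatorname{median}_j|U_j|>x)\le2\p(|U_1|>x).
\]
Hence $\hat\sigma=O_P(l^d)=o_P(n^d)$, and Theorem \ref{power} gives $\p(M_n^w>c_\alpha\hat\sigma)\to1$.
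\end{proof}

\end{document}
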